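# Bandwidth-Free Modal Regression for Functional Data Under a Convex Quantile Derivative: The log log n Price of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Modal regression by minimization of the quantile derivative uses two bandwidths, one for the functional covariate and one for the quantile level. We ask whether they can be dispensed with, and at what cost. We assume independent data, an unknown modulus of continuity in the covariate, and a convexity condition on the conditional density at the target curve. This condition holds when the quantile derivative is strictly convex. We construct an estimator whose only tuning input is a confidence level. For every law of the covariate, it matches a two-point lower bound at each individual model, up to constants and an additive term $\log\log n$ in the required information. This term cannot be removed. For polynomial small-ball probabilities and a peak of given order, the optimal rate in probability is $n^{-\rho}$ when the Hölder exponent is known and $(\log\log n/n)^{\rho}$ when it is not, with $\rho$ explicit. The loss comes entirely from the first bandwidth: for given weights, including local linear ones, the second is eliminated with no logarithmic factor.

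**Keywords:** functional statistics; conditional mode; quantile derivative; adaptive estimation; local minimax bound; shape constraint

**MSC:** 62G05; 62G08; 62G20; 62R10

## 1. Introduction

The conditional mode is a standard predictor in nonparametric functional statistics [1], where it is usually estimated by maximizing a kernel estimator of the conditional density [2]. Alternatively, one can look for the level at which the quantile function grows most slowly. This idea goes back to Venter [3]. It was developed for linear quantile regression in [4] and for functional covariates in [5]. Almulhim, Alamari, Laksaci and Kaid [6] combined it with a local linear fit and studied the almost complete convergence of the resulting estimator.

The estimator of [6] depends on two bandwidths, selected in practice by least squares cross-validation. Squared error, however, is minimized by the conditional mean, and no fixed loss characterizes the mode in general [7]. On the other hand, the main theorem of [6] assumes that the third derivative of the quantile function is positive at every level. The proof uses this only for a Taylor expansion, but it is a global shape constraint: the function to be minimized is convex. This suggests our question. *Does convexity of the quantile derivative make the bandwidths unnecessary, and what does it cost to do without them?*

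Several related results are known without covariates. Robertson and Cryer [8] proposed a recursive mode estimator. Klemelä [9] found a logarithmic cost for adapting to the smoothness of the density, and [10] gives the limit law of the mode of the log-concave maximum likelihood estimator. Arias-Castro, Qiao and Zheng [11] adapt without loss to the unknown order of a polynomial peak. Paul and Kuchibhotla [12] obtain confidence sets by comparing adjacent intervals. Optimality at each individual function is proved in [13] for the minimizer of a convex regression function, and in [14] for the center of a symmetric log-concave law. With a functional covariate, [15] selects the bandwidth for the conditional distribution function. None of these works gives the cost of adaptation for a conditional mode.

Our main contribution is to determine this cost. Candidate values meet in pairwise duels. The two candidates set the scale in the response, and each duel chooses its own number of neighbors. To reach a given accuracy with error probability $\delta$, an information of order $\log(1/\delta)+\log\log n$ suffices. The first term is necessary even if the smoothness is known, and the second is necessary for adaptation.

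Some ingredients are borrowed. The rule that selects a winner is that of Birgé's T-estimators [16], and the scan over neighborhoods is in the spirit of Lepski [17]. Our benchmark is a conditional analogue of the water-filling construction of [13]. The mixture argument over dyadic scales is familiar from adaptive testing [18].

Section 2 defines the estimator. Section 3 contains the assumptions and the main results, which are discussed in Section 4. Section 5 concerns computation. Intermediate results are proved in Appendix A.

## 2. The Conditional Mode and Its Bandwidth-Free Estimator

Let $(F_i,R_i)_{i\le n}$ be independent copies of $(F,R)$, where $F$ takes values in a semi-metric space $(\mathcal H,m)$ and $R$ is real. The law of $F$ is fixed and arbitrary. A *model* is a family $(D_z)$ of conditional laws of $R$ given $F=z$. Fix a target curve $x$. Write $D=D_x$, and let $d$, $Q$ and $M$ be its density, quantile function and mode. Since $Q'(q)=1/d(Q(q))$, the estimator of [6] evaluates a local linear estimator of $Q$ at the level minimizing an estimate of

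$$\frac{Q(q+b_n)-Q(q-b_n)}{2b_n}.\tag{1}$$

For $y\ne y'$, let $I(y,y')$ be the interval running from $y$, included, to $(y+y')/2$, excluded. Suppose that $y=Q(q)$ and $y'=Q(q')$ with $q<q'$, and take $b_n=(q'-q)/4$. Then $D(I(y,y'))>D(I(y',y))$ holds exactly when (1) is smaller at $q+b_n$ than at $q'-b_n$. Each pair of candidates thus supplies its own bandwidth.

Order the curves by their distance to $x$, breaking ties by index. Let $N_k(A)$ count the responses in $A$ among the $k$ nearest curves, and put

$$Z_k(y,y')=\sqrt{N_k(I(y,y'))}-\sqrt{N_k(I(y',y))}.$$

Fix $\tau\ge1$. Scan $k=1,2,4,\dots$ up to $n$, and stop the first time that $|Z_k(y,y')|>72\sqrt\tau$. We say that $y$ *beats* $y'$ if the scan stops and $Z_k(y,y')>0$ at that time. No point beats itself, and two points never beat each other. For $y\in\mathcal R=\{R_1,\dots,R_n\}$, define

$$\Lambda(y)=\max\{|y'-y|:\ y'\in\mathcal R,\ y\text{ does not beat }y'\}.\tag{2}$$

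The estimator $\widehat M_\tau$ is the smallest minimizer of $\Lambda$ on $\mathcal R$.

We also use a version with prescribed weights $W_i$. They depend only on the curves, sum to one, and may be negative. Put $\widehat D=\sum_iW_i\delta_{R_i}$, and say that $y$ beats $y'$ if $\widehat D(I(y,y'))>\widehat D(I(y',y))$. Minimizing (2) then defines $\widehat M_W$.

## 3. Main Results

We write $\|G-G'\|=\sup_I|G(I)-G'(I)|$, the supremum being over intervals. This is within a factor two of the Kolmogorov distance. We also write $G(h)=\int h\,dG$. Two assumptions are needed.

**(H1)** For some $\gamma\ge1$, the function $\varphi=d^{-\gamma}:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, with a unique minimizer $M$.

**(H2)** $\|D_z-D_x\|\le\omega(m(z,x))$ for all $z$, where $\omega$ is nondecreasing and $\omega(0)=0$.

For $\gamma=2$ and a smooth $Q$ with $Q'>0$, differentiating $\varphi(Q(q))=Q'(q)^2$ gives

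$$\varphi''(Q(q))=2Q'''(q)/Q'(q).$$

So the hypothesis $Q'''>0$ of [6] implies (H1). In general, (H1) says that $d$ is $s$-concave with $s=-\gamma$. It covers log-concave densities with a unique mode and all Student and Weibull laws. For $\gamma>1$, the maximum likelihood estimator over this class does not exist [19]. The Hölder condition of [6] corresponds to $\omega(r)=Lr^b$. The laws $D_z$ with $z\ne x$ are subject to no shape constraint.

Under (H1), $d$ is strictly monotone on each side of $M$ within its support. Hence, for $\lambda\in(0,1)$, there is a level $c_\lambda$ such that the compact interval $S_\lambda=\{d\ge c_\lambda\}$ has probability $\lambda$. Its *width* and *contrast* are

$$w(\lambda)=|S_\lambda|,\qquad \Delta(\lambda)=1-c_\lambda/d(M)\in(0,1].$$

Both are nondecreasing in $\lambda$, and we omit the argument when it is clear. The *information* available on this peak is

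$$\mathcal I_n(\lambda,\omega)=n\lambda\Delta^2\;\mathbb P\{\omega(m(F,x))\le\lambda\Delta\}.$$

**Theorem 1.** *There is a universal constant $C_1$ with the following property. Under (H1) and (H2), if $\mathcal I_n(\lambda,128\gamma\omega)\ge C_1\gamma^2\tau$, then*

$$\mathbb P\{|\widehat M_\tau-M|>4w(\lambda)\}\le 9(1+\log_2n)^2e^{-\tau}.$$

The estimator uses neither $\gamma$, $\omega$, $\lambda$ nor the law of $F$. The choice $\tau=3\log\log n$ makes the bound tend to zero. The choice $\tau=2\log n$ makes it summable, as almost complete convergence requires.

**Theorem 2.** *Assume (H1), and put $1/N=\max(\sum_iW_i^2,\max_i|W_i|)$. Suppose that $\|D_{F_i}-D\|\le\lambda$ whenever $W_i\ne0$, and that $\|\sum_iW_iD_{F_i}-D\|\le\lambda\Delta/(128\gamma)$. Then, with $c_1=10^{-6}$,*

$$\mathbb P\{|\widehat M_W-M|>4w(\lambda)\mid F_1,\dots,F_n\}\le16\exp(-c_1N\lambda\Delta^2/\gamma^2).$$

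In particular, assume (H2) and take equal weights on a ball $B$ centered at $x$ on which $\omega(m(\cdot,x))\le\lambda\Delta/(128\gamma)$. Then $N$ is binomial, and integration gives

$$\mathbb P\{|\widehat M_W-M|>4w(\lambda)\}\le16\exp\{-c_1n\,\mathbb P(F\in B)\lambda\Delta^2/(2\gamma^2)\}.\tag{3}$$

The estimator may be defined arbitrarily when $B$ contains no curve. For the largest such ball, the exponent is proportional to $\mathcal I_n(\lambda,128\gamma\omega)$, with no logarithmic loss.

**Proof of Theorems 1 and 2.** Call $y_0\in\mathcal R\cap S_\lambda$ a *champion* if it beats every $y$ with $|y-y_0|>3w$. A champion satisfies $\Lambda(y_0)\le3w$, so the estimator $\widehat M$ satisfies $\Lambda(\widehat M)\le3w$. If $|\widehat M-y_0|>3w$, then $y_0$ beats $\widehat M$. In that case $\widehat M$ does not beat $y_0$, so $\Lambda(\widehat M)>3w$, a contradiction. Since $|y_0-M|\le w$, we obtain $|\widehat M-M|\le4w$. Both theorems therefore follow from the next proposition. □

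**Proposition 1.** *Under the assumptions of Theorem 1, respectively Theorem 2, the probability that no champion exists is at most the bound in that theorem. In the second case, the probability is conditional on the curves.*

We turn to lower bounds. The first shows that $\mathcal I_n$ is the right benchmark at every model.

**Theorem 3.** *Let a model satisfy (H1) and (H2), and let $\lambda\le1/4$. There is a second model, with sample law $\mathbb P'$ and mode $M'$, that satisfies (H1) with the same $\gamma$ and (H2) with $14\omega$, and such that every estimator $\widetilde M$ obeys*

$$\max\Big(\mathbb P\{|\widetilde M-M|\ge w/6\},\ \mathbb P'\{|\widetilde M-M'|\ge w/6\}\Big)\ge\tfrac14e^{-8\mathcal I_n(\lambda,\omega)}.$$

The second shows that, at every target law, a choice among $J$ moduli costs $\log J$.

**Theorem 4.** *Let $D$ satisfy (H1), and let $\mathbb P_0$ correspond to the model $D_z\equiv D$. Take $\lambda_j=4^{1-j}\lambda_1$ with $\lambda_1\le1/4$, and moduli $\omega_j$ such that*

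$$\mathcal I_n(\lambda_j,\omega_j)\le\tfrac14\log J,\qquad j=1,\dots,J.$$

*There are models $\mathbb P_j$, with modes $M_j$, that satisfy (H1) with the same $\gamma$ and (H2) with $14\omega_j$, and such that every estimator obeys*

$$\mathbb P_0\{|\widetilde M-M|\ge w(\lambda_J)/6\}+\max_j\mathbb P_j\{|\widetilde M-M_j|\ge w(\lambda_j)/6\}\ge1-J^{-1/4}.$$

Both proofs use the following construction.

**Lemma 1.** *Under the assumptions of Theorem 3, there is a function $h$ with $0\le h\le\Delta\mathbf 1_{S_\lambda}$ and the following property. Put*

$$TG=\frac{(1-h)\,G}{1-G(h)},\qquad \eta(z)=\Big(1-\frac{\omega(m(z,x))}{\lambda\Delta}\Big)_+ .$$

*The model $D'_z=(1-\eta(z))D_z+\eta(z)TD_z$ satisfies (H1) with the same $\gamma$ and (H2) with $14\omega$. Its mode is at distance $w/3$ from $M$, and $\chi^2(D'_z,D_z)\le8\lambda\Delta^2\mathbf 1\{\eta(z)>0\}$.*

**Proof of Theorem 3.** The Kullback–Leibler divergence is at most the $\chi^2$ divergence and is additive over observations. Lemma 1 thus gives $\mathrm{KL}(\mathbb P',\mathbb P)\le8\mathcal I_n(\lambda,\omega)$. The Bretagnolle–Huber inequality [20] (Section 2.4) states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P',\mathbb P)}$ for every event $A$. Apply it to $A=\{|\widetilde M-M|\ge w/6\}$, and note that $|\widetilde M-M'|\ge w/6$ on $A^c$. □

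**Proof of Theorem 4.** Apply Lemma 1 to $\mathbb P_0$ with $(\lambda_j,\omega_j)$, and write $\Delta_j=\Delta(\lambda_j)$. The likelihood ratio of one observation is $1+\eta_j(F)g_j(R)$, where

$$g_j=\frac{D(h_j)-h_j}{1-D(h_j)},\qquad D(h_j)\le\tfrac14.$$

For $j\le l$,

$$D(g_jg_l)\le2D(h_jh_l)\le2\lambda_l\Delta_l\Delta_j\le2\cdot4^{j-l}\lambda_j\Delta_j^2 .$$

Also $\mathbb E[\eta_j(F)\eta_l(F)]\le\mathbb P\{\eta_j(F)>0\}$, and $D(g_j)=0$. The likelihood ratios $L_j$ of the whole sample therefore satisfy

$$\mathbb E_0[L_jL_l]\le\exp\big(\tfrac12\,4^{-|j-l|}\log J\big)\le1+4^{-|j-l|}\sqrt J,$$

where the last step uses convexity of the exponential. Averaging over $j$ and $l$, the mixture $\overline{\mathbb P}=J^{-1}\sum_j\mathbb P_j$ satisfies $\chi^2(\overline{\mathbb P},\mathbb P_0)\le\frac53J^{-1/2}$. By the Cauchy–Schwarz inequality, its total variation distance to $\mathbb P_0$ is at most $J^{-1/4}$.

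Let $A=\{|\widetilde M-M|<w(\lambda_J)/6\}$. Some $j$ satisfies $\mathbb P_j(A)\ge\mathbb P_0(A)-J^{-1/4}$. On $A$, we have $|\widetilde M-M_j|\ge w(\lambda_j)/6$. □

These results give exact rates on the Hölder scale. Fix $\beta,\gamma\ge1$, exponents $0<b_0<b_1\le1$, and a constant $K$ that is large enough in terms of $\beta$ and $\gamma$. Let $\mathcal P(b)$ consist of the models satisfying (H1), (H2) with $\omega(r)=Kr^b$, and

$$w(\lambda)\le K\lambda,\qquad \Delta(\lambda)\ge\lambda^\beta/K\qquad(0<\lambda\le1/4).\tag{4}$$

Quadratic peaks correspond to $\beta=2$ and Laplace peaks to $\beta=1$. Put $\alpha(r)=\mathbb P\{m(F,x)\le r\}$.

**Corollary 1.** *Take $\tau=3\log\log n$ and $\nu>0$.*

*(i) Suppose that $\alpha(r)\asymp r^\nu$ as $r\to0$, and put*

$$\rho(b)=\frac1{2\beta+1+\nu(\beta+1)/b},\qquad \psi_n(b)=\Big(\frac{\log\log n}{n}\Big)^{\rho(b)}.$$

*There are constants $C,c>0$ such that*

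$$\sup_{b\in[b_0,b_1]}\ \sup_{\mathcal P(b)}\mathbb P\{|\widehat M_\tau-M|>C\psi_n(b)\}\to0,$$

$$\liminf_n\ \inf_{\widetilde M}\ \sup_{b\in[b_0,b_1]}\ \sup_{\mathcal P(b)}\mathbb P\{|\widetilde M-M|\ge c\psi_n(b)\}\ge\tfrac12 .$$

*For known $b$, the minimax rate in probability over $\mathcal P(b)$ is $n^{-\rho(b)}$.*

*(ii) Suppose that $-\log\alpha(r)\asymp r^{-\nu}$ as $r\to0$. Then $\widehat M_\tau$ attains the rate $(\log n)^{-b/(\nu(\beta+1))}$ in probability over $\mathcal P(b)$. This rate is minimax even for known $b$.*

## 4. On the Scope of the Contribution

- **Comparison with existing approaches**

For a quadratic peak and $\omega(r)=Lr^b$, inequality (3) on a ball of radius $f_n$ gives the almost complete rate

$$f_n^{b/3}+\Big(\frac{\log n}{n\alpha(f_n)}\Big)^{1/5}.$$

Optimizing $b_n$ in Theorem 1 of [6] gives the exponent $1/8$ in place of $1/5$. The bias term $f_n^{b/2}$ stated there is smaller than ours. However, its proof divides the bias of the quantile estimator by $b_n$, and so yields $(f_n^b/b_n)^{1/2}$. The sum of this term and the term $b_n^{1/2}$ is at least $f_n^{b/4}$.

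Compared with [11], our shape assumption is global. In exchange, Theorems 1–3 require no polynomial behavior at the peak and allow unbounded densities and boundary modes. Corollary 1 shows that adaptation, which is free in [11], is no longer free once a covariate of unknown smoothness is present.

- **On the local linear approach**

Let $m_i=m(F_i,x)$, let $\kappa_i$ be kernel weights, and put $s_l=\sum_i\kappa_im_i^l$. The local linear weights are proportional to $\kappa_i(s_2-s_1m_i)$. Theorem 2 applies to them, although $\widehat D$ need not be a positive measure. Any bias cancellation they achieve enters through $\|\sum_iW_iD_{F_i}-D\|$. Under (H2) alone, (3) and Theorem 3 show that equal weights on a suitable ball are already optimal up to constants.

- **On the mode of convergence**

The price $\log\log n$ is visible only at moderate confidence levels. In case (i) of Corollary 1, the choice $\tau=2\log n$ gives the rate $(\log n/n)^{\rho(b)}$ with summable worst-case error probabilities. At a small enough multiple of this rate, Theorem 3 forces a worst-case error probability of at least $1/(4n)$, even for known $b$. For uniform almost complete convergence, adaptation therefore costs only a constant.

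## 5. Computational Part

For each dyadic $k$, sort the responses of the $k$ nearest curves. Each count then needs two binary searches, so $\widehat M_\tau$ is computed in $O(n^2\log^2n)$ operations once the distances are known. No quantile regression has to be solved. The threshold $72\sqrt\tau$ and the constant $C_1$ were chosen to keep the proofs short and are far too conservative for ordinary sample sizes. We report no numerical study, and practical calibration remains to be done.

## Appendix A. Proofs of Intermediate Results

Write $S_\lambda=[a,a']$ and $c=c_\lambda$. Note that

$$\varphi(M)=(1-\Delta)^\gamma c^{-\gamma}\le(1-\Delta)c^{-\gamma}.\tag{A1}$$

Let $S^\circ$ be the interval obtained by removing probability $\lambda/3$ from each end of $S_\lambda$.

Call a bounded interval *anchored* if it has the form $[M,u)$ or $[M,u]$ (right), or $(u,M)$ or $[u,M)$ (left). For anchored $A$, put $\ell(A)=\max(\lambda,D(A))$. Every bounded interval $I$ is a difference or a disjoint union of two anchored intervals contained in the convex hull of $I\cup\{M\}$. For $S^\circ$, both have $\ell=\lambda$.

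**Lemma A1.** *Assume (H1). Let $y_0\in S^\circ$ and $|y-y_0|>3w$. Put $I_0=I(y_0,y)$, $I_1=I(y,y_0)$ and $p=D(I_0)$. Then*

$$p\ge\lambda/3,\qquad D(I_1)\le\Big(1-\frac{\Delta}{3\gamma}\Big)p,$$

*and the anchored intervals representing $I_0$ and $I_1$ have $\ell\le5p$.*

**Proof of Lemma A1.** By reflection, assume that $y=y_0+2s$ with $s>3w/2$. Then $I_0\supset[y_0,a']$, so $p\ge\lambda/3$.

Take $u\in I_0$ with $d(u+s)>0$. Since $u+s>a'$, the point $a'$ is interior to the support, and $d(a')=c$. Thus $v=\max(u,a')$ satisfies $d(v)\le d(u)$.

If $v=a'$, then $v-M\le w$ and $u+s-v>w/2$. If $v=u$, then $v-M\le s+w\le2s$ and $u+s-v=s$. In both cases $v=\theta(u+s)+(1-\theta)M$ with $0\le\theta\le2/3$. Convexity, (A1) and $\varphi(u+s)\ge c^{-\gamma}$ give $\varphi(v)\le(1-\Delta/3)\varphi(u+s)$. Therefore

$$d(u+s)\le(1-\Delta/3)^{1/\gamma}d(u)\le\Big(1-\frac\Delta{3\gamma}\Big)d(u).$$

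This also holds when $d(u+s)=0$, and integration over $I_0$ bounds $D(I_1)$. Finally, the anchored intervals lie in $S_\lambda\cup[y_0,y]$, which has probability at most $\lambda+2p\le5p$. □

**Lemma A2.** *Let the $R_i$ be independent and the $W_i$ fixed, with $N$ as in Theorem 2. Let $\mathcal A$ be a family of intervals, totally ordered by inclusion, with union $A^*$. Suppose that $\mathbb P(R_i\in A^*)\le v$ whenever $W_i\ne0$. Then, for $0<u\le5v$,*

$$\mathbb P\Big\{\sup_{A\in\mathcal A}\Big|\sum_iW_i\big(\mathbf 1\{R_i\in A\}-\mathbb P(R_i\in A)\big)\Big|\ge u\Big\}\le4e^{-Nu^2/(16v)}.$$

**Proof of Lemma A2.** Let $V$ be the supremum, and let $\epsilon_i$ be independent random signs. For $\theta>0$, symmetrization with an independent copy of the sample gives

$$\mathbb Ee^{\theta V}\le\mathbb E\exp\Big(2\theta\sup_A\Big|\sum_i\epsilon_iW_i\mathbf 1\{R_i\in A\}\Big|\Big).$$

Given the responses, the sums on the right are partial sums, in a suitable order, of the terms $\epsilon_iW_i$ with $R_i\in A^*$. Lévy's inequality [21] (Proposition 2.3) bounds the tail of the largest absolute partial sum by twice that of the absolute full sum. Using $\cosh t\le e^{t^2/2}$, we get

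$$\mathbb Ee^{\theta V}\le4\,\mathbb E\exp\Big(2\theta^2\sum_iW_i^2\mathbf 1\{R_i\in A^*\}\Big).$$

Take $\theta=Nu/(8v)$, so that $2\theta^2W_i^2\le1$. Independence and $e^t-1\le2t$ on $[0,1]$ bound the right side by $4\exp(4\theta^2v/N)$. Markov's inequality concludes the proof. □

**Proof of Proposition 1.** Put $\zeta=\lambda\Delta/(128\gamma)$. For $j\ge0$, consider the two families of right and left anchored intervals with $D(A)\le2^{j+1}\lambda$. Each family is totally ordered. Its union has probability at most $3\cdot2^j\lambda$ under any law within distance $\lambda$ of $D$. Every anchored $A$ belongs to a family whose index satisfies $2^j\lambda\le\ell(A)<2^{j+1}\lambda$.

*The case of Theorem 1.* Take $C_1=3\cdot10^8$, and let $B=\{z:\omega(m(z,x))\le\zeta\}$ and $\pi=\mathbb P(F\in B)$. The hypothesis reads $n\pi\lambda\Delta^2\ge C_1\gamma^2\tau$, so $\lambda\ge1/n$. By Chernoff's bound, $B$ contains at least $n\pi/2$ curves except with probability $e^{-n\pi/8}\le e^{-\tau}$.

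Condition on such a configuration of curves. Since $\omega$ is nondecreasing, there is a dyadic $k^*$ such that the $k^*$ nearest curves lie in $B$ and

$$k^*\lambda\Delta^2\ge C_1\gamma^2\tau/4.\tag{A2}$$

For dyadic $k\le k^*$, let $\mu_k$ be the conditional expectation of $N_k$. Then $|\mu_k(I)-kD(I)|\le k\zeta$ for every interval $I$.

Apply Lemma A2 to each family, with equal weights on the $k$ nearest curves and

$$v=\max(3\cdot2^j\lambda,\tau/k),\qquad u=4\sqrt{\tau v/k}.$$

Each application fails with probability at most $4e^{-\tau}$. At most $2(1+\log_2n)^2$ applications are needed. Outside an event of probability $8(1+\log_2n)^2e^{-\tau}$, we therefore have

$$|N_k(A)-\mu_k(A)|\le7\sqrt{\tau k\,\ell(A)}+4\tau\tag{A3}$$

for all anchored $A$ and all dyadic $k\le k^*$. In particular, by (A2),

$$N_{k^*}(S^\circ)\ge k^*(\lambda/3-\zeta)-14\sqrt{\tau k^*\lambda}-8\tau>0.$$

So $S^\circ$ contains a response $y_0$.

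Take $|y-y_0|>3w$ and use the notation of Lemma A1. Put $\mu=\mu_k(I_0)$ and $\delta=\Delta/(12\gamma)$. Since $\zeta\le3p\Delta/(128\gamma)$, we have

$$kp/2\le\mu\le2kp,\qquad \mu-\mu_k(I_1)\ge\frac{kp\Delta}{6\gamma}\ge\delta\mu .$$

By (A3), each of $N_k(I_0)$ and $N_k(I_1)$ differs from its expectation by at most

$$14\sqrt{5\tau kp}+8\tau\le45\sqrt{\tau\mu}+8\tau.$$

It follows, by squaring and using $\delta\le1/12$, that

$$\sqrt{N_k(I_0)}\ge\sqrt\mu-47\sqrt\tau,\qquad \sqrt{N_k(I_1)}\le\sqrt{(1-\delta)\mu}+25\sqrt\tau .$$

Since $\mu\ge k\lambda/6$, we obtain

$$Z_k(y_0,y)\ge\frac{\delta\sqrt\mu}2-72\sqrt\tau\ge\frac{\Delta\sqrt{k\lambda}}{60\gamma}-72\sqrt\tau .$$

Thus the scan cannot stop in favor of $y$ at any $k\le k^*$. By (A2), $Z_{k^*}(y_0,y)>72\sqrt\tau$, so it stops in favor of $y_0$ no later than $k^*$. Hence $y_0$ is a champion.

*The case of Theorem 2.* Condition on the curves, and put $\varepsilon=\Delta/(64\gamma)$ and $t=N\lambda\varepsilon^2/192$. Apply Lemma A2 to each family with $v=3\cdot2^j\lambda$ and $u=\varepsilon2^{j}\lambda/2$. The total failure probability is at most

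$$\min\Big(1,\ 8\sum_{j\ge0}e^{-2^jt}\Big)\le16e^{-t}\le16\exp(-c_1N\lambda\Delta^2/\gamma^2).$$

The bias is at most $\zeta=\varepsilon\lambda/2$. Outside the failure event, we thus have $|\widehat D(A)-D(A)|\le\varepsilon\ell(A)$ for all anchored $A$. Then $\widehat D(S^\circ)\ge\lambda/3-2\varepsilon\lambda>0$, so $S^\circ$ contains a response $y_0$. For $|y-y_0|>3w$, Lemma A1 gives

$$\widehat D(I_0)-\widehat D(I_1)\ge\frac{p\Delta}{3\gamma}-20\varepsilon p>0.$$

Hence $y_0$ is a champion. □

**Proof of Lemma 1.** By reflection, assume that $a'-M\ge w/2$, and put $M'=M+w/3$. Let $\phi$ vanish at $a$ and $a'$, equal $1$ at $M'$, and be affine in between. Define

$$\widetilde\varphi=c^{-\gamma}(1-\Delta\phi/3)\ \text{ on }S_\lambda,\qquad \widetilde\varphi=\varphi\ \text{ elsewhere}.$$

Convexity on $[M,a']$ and (A1) give $\varphi(M')\le\widetilde\varphi(M')$. Also $\varphi\le\widetilde\varphi$ at $a$ and $a'$, and hence on all of $S_\lambda$.

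At each endpoint of $S_\lambda$, either $\varphi$ is infinite beyond it, or $\varphi=\widetilde\varphi$ there. In the second case, the inequality $\varphi\le\widetilde\varphi$ puts the one-sided slopes of $\widetilde\varphi$ in increasing order. Thus $\widetilde\varphi$ is convex and lower semicontinuous, with unique minimizer $M'$.

Put $h=1-(\varphi/\widetilde\varphi)^{1/\gamma}$ on $S_\lambda$ and $h=0$ elsewhere. By the equality in (A1), $0\le h\le\Delta$. The law $D'_x=TD$ has density proportional to $\widetilde\varphi^{-1/\gamma}$, so it satisfies (H1) with mode $M'$.

Suppose that $\|G-D\|\le\lambda\Delta$. Then $G(S_\lambda)\le2\lambda$ and $G(h)\le2\lambda\Delta\le1/2$. Consequently,

$$\|TG-G\|\le\frac{G(h)}{1-G(h)}\le4\lambda\Delta,\qquad \chi^2(TG,G)\le\frac{G(h^2)}{(1-G(h))^2}\le8\lambda\Delta^2.$$

This applies to $G=D_z$ whenever $\eta(z)>0$. Since $\chi^2(D'_z,D_z)=\eta(z)^2\chi^2(TD_z,D_z)$, the divergence bound follows.

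On each side of $M'$ in $S_\lambda$, the ratio $\varphi/\widetilde\varphi$ is a convex function divided by a positive affine one. Each set $\{h>t\}$ with $t\ge0$ is therefore a union of at most two intervals. Integrating over $t$ gives $|G(h\mathbf 1_I)-G'(h\mathbf 1_I)|\le2\|G-G'\|$ for every interval $I$. If $G$ and $G'$ are both within $\lambda\Delta$ of $D$, it follows that $\|TG-TG'\|\le10\|G-G'\|$.

For $\eta=\eta(z)\ge\eta'=\eta(z')$, write

$$D'_z-D'_{z'}=(1-\eta')(D_z-D_{z'})+\eta'(TD_z-TD_{z'})+(\eta-\eta')(TD_z-D_z).$$

This yields, for all $z,z'$,

$$\|D'_z-D'_{z'}\|\le10\|D_z-D_{z'}\|+4\,|\omega(m(z,x))-\omega(m(z',x))|.$$

Taking $z'=x$ proves (H2) with $14\omega$. The same inequality shows that a Hölder condition of order $b\le1$ between arbitrary pairs of curves, as in [6], is also preserved up to a constant. □

**Proof of Corollary 1.** Here $c$ and $C$ denote positive constants that are uniform in $b\in[b_0,b_1]$.

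*Upper bounds.* For small $\lambda$, every model in $\mathcal P(b)$ satisfies

$$\mathcal I_n(\lambda,128\gamma Kr^b)\ge c\,n\lambda^{2\beta+1}\alpha(c\lambda^{(\beta+1)/b}).$$

In case (i), the right side is of order $n\lambda^{1/\rho(b)}$. Apply Theorem 1 with $\lambda=C\psi_n(b)$. For known $b$, apply (3) with $\lambda=(t/n)^{\rho(b)}$ and a ball of radius $c\lambda^{(\beta+1)/b}$. The error is then at most $4K\lambda$, except with probability $16e^{-ct}$.

In case (ii), take $\lambda=A(\log n)^{-b/(\nu(\beta+1))}$. For large $A$, the information eventually exceeds $n^{1/3}$, and Theorem 1 applies.

*The alternatives belong to the class.* Take $D_z\equiv D$ with density proportional to $e^{-|y|^\beta}$. Then $w(\lambda)\asymp\lambda$ and $\Delta(\lambda)\asymp\lambda^\beta$ for $\lambda\le1/2$. Apply Lemma 1 at a mass $\lambda_0$ so small that $\Delta_0=\Delta(\lambda_0)\le1/2$. The upper level sets of the new density are of two kinds.

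The sets $\{\phi\ge1-\theta\}$, $0<\theta\le1$, have width and probability of order $\theta\lambda_0$. Their contrast is at least $\theta\Delta_0/(3\gamma)\ge c(\theta\lambda_0)^\beta$.

The sets $S_\lambda$, $\lambda\ge\lambda_0$, have new probability between $\lambda/2$ and $\lambda$. Their new contrast $\Delta'$ is at least $\max\{1-c_\lambda/c_{\lambda_0},\,\Delta_0/(3\gamma)\}$. Hence

$$\Delta(\lambda)\le(1-c_\lambda/c_{\lambda_0})+\Delta_0\le4\gamma\Delta'.$$

So (4) holds with a constant depending only on $\beta$ and $\gamma$. With $\omega(r)=r^b$, both the base model and the alternative lie in $\mathcal P(b)$.

*Lower bounds.* For the base model and small $\lambda$,

$$\mathcal I_n(\lambda,r^b)\le Cn\lambda^{2\beta+1}\alpha(C\lambda^{(\beta+1)/b}).$$

This is bounded for $\lambda=n^{-\rho(b)}$ in case (i), and for the above $\lambda$ with small $A$ in case (ii). Theorem 3 gives both lower bounds for known $b$.

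Finally, in case (i), fix $\epsilon\in(0,1)$. Put $\lambda_j=4^{1-j}\epsilon\psi_n(b_0)$ for as long as $\lambda_j\ge\epsilon\psi_n(b_1)$. This defines $J\asymp\log n$ values. By continuity, $\lambda_j=\epsilon\psi_n(b^{(j)})$ for some $b^{(j)}\in[b_0,b_1]$. For $\epsilon$ small and $n$ large,

$$\mathcal I_n(\lambda_j,r^{b^{(j)}})\le C\epsilon\log\log n\le\tfrac14\log J.$$

Moreover, $w(\lambda_j)/6\ge c\psi_n(b^{(j)})$, and the base model belongs to $\mathcal P(b^{(J)})$. By Theorem 4, the worst-case error probability is at least $(1-J^{-1/4})/2$, which tends to $1/2$. □
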